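\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\CC}{\mathcal{C}_r}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}

\title{Parameter-Efficient Subspace Optimization Beyond the $1/\sqrt{T}$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lou, Ye and Chen proved that LoRA with periodic full-gradient restarts drives the expected squared gradient in the full-parameter space to zero at rate $\mathcal O(T^{-1/2})$. Their theorem assumes that the truncated SVD of a stochastic gradient has vanishing bias and that the factorized loss is regular. We show that their algorithm can do no better, even on convex losses with a Lipschitz Hessian and zero bias. We then modify the restart and its stepsize schedule, keeping rank-$r$ updates and LoRA-size optimizer state. The resulting method, {\tt PESO-LoRA-C}, needs neither of the two assumptions. For smooth losses with bounded gradient variance and a $\nu$-H\"older Hessian, its \emph{last iterate} converges at rate $\tO(T^{-(2+2\nu)/(4+3\nu)})$. This beats $T^{-1/2}$ for every $\nu>0$. For a Lipschitz Hessian the rate is $\tO(T^{-4/7})$, whose exponent matches the known lower bound for full-parameter training. When $\nu>0$, the negative curvature of the full-space Hessian at the same iterate also vanishes at a polynomial rate.
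\end{abstract}

\section{Introduction}

Fine-tuning starts from pretrained weights $W_0\in\mathbb R^{m\times n}$ and uses stochastic gradients to solve
\begin{equation}\label{eq:problem}
\min_{\Delta W}\ \ell(W_0+\Delta W).
\end{equation}
For a large model, every additional array of the size of $W_0$ is expensive. LoRA \citep{hu} avoids such arrays by training a product $\Delta W=AB$ of rank $r$, but a single product need not reach a stationary point of~\eqref{eq:problem}.

The Parameter-Efficient Subspace Optimization (PESO) framework of \citet{lou} addresses this with a sequence of adapters. Every $K$ steps, their algorithm {\tt PESO-LoRA-R} merges the adapter into the weights and restarts it from the top-$r$ SVD of a stochastic gradient. Their main theorem states that
\begin{equation}\label{eq:old}
\min_{k<T}\E\|\nabla\ell(W_k)\|^2=\mathcal O(T^{-1/2}).
\end{equation}
Other low-memory subspace methods have the same exponent, which is optimal if only the gradient is Lipschitz \citep{arj23}. Networks built from softmax and smooth activations have more derivatives, and full-parameter training can exploit them: a Lipschitz Hessian improves the exponent to $4/7$ \citep{fang,cm}. The methods that achieve this keep a dense momentum or a dense average of iterates, which is the storage that LoRA was designed to avoid. We therefore ask:
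\begin{center}
\it Can rank-$r$ restarts with LoRA-size state attain the faster rate of full-parameter training?
\end{center}
We show that they can, up to logarithms and a factor depending on $\min\{m,n\}/r$.

\medskip
\noindent{\bf Contributions.}

\paragraph{I. Perspective Level.}
Greedy truncation limits the rate even when it has no bias. We prove that~\eqref{eq:old} is tight for {\tt PESO-LoRA-R} on convex losses with a Lipschitz Hessian, for all restart stepsizes up to the inverse smoothness constant (Proposition~\ref{prop:lower}).

\paragraph{II. Algorithmic Level.}
{\tt PESO-LoRA-C} samples the restart subspace from the spectrum of the gradient and repeatedly \emph{cools} the stepsize. Large steps make progress in flat directions. The decay then removes the noise that they leave in sharply curved directions. It replaces iterate averaging and requires no storage.

\paragraph{III. Theoretical Level.}
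Theorem~\ref{thm:main} improves the exponent in~\eqref{eq:old} from $1/2$ to $(2+2\nu)/(4+3\nu)$ when the Hessian is $\nu$-H\"older. It holds at the last iterate, requires only finite variance, and also bounds negative curvature. It makes no assumption on the SVD bias or the factorized loss. The case $\nu=0$ requires no Hessian and recovers~\eqref{eq:old} up to logarithms.

\medskip
\noindent{\bf Related Work.}
\citet{he} showed that the top-$r$ projection in GaLore \citep{zhao} can fail under noise, and obtained the rate $T^{-1/2}$ with random projections. Importance sampling \citep{zhang}, occasional full-rank updates \citep{pan} and residual correction \citep{yang} also give $T^{-1/2}$, or the corresponding $T^{-1/4}$ for the unsquared norm. See \citet{malinovsky} for randomized chains of adapters and \citet{jin} for a recent exposition. The rates of \citet{wang26} concern LoRA with a single adapter.

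The closest analysis is that of \citet{fang}, who showed that SGD finds a point with gradient norm $\eps$ in $\tO(\eps^{-7/2})$ steps when the Hessian is Lipschitz. Their method stores a reference point and returns an average of iterates. They assume bounded, dispersive noise and smooth sample losses, and under these conditions their curvature guarantee has a better dimension dependence than ours. \citet{cm} and \citet{cmo} reach $\eps^{-7/2}$ without logarithms by using dense momentum. \citet{drori} give lower bounds that show why the usual guarantees for SGD iterates stop at $\eps^{-4}$. To our knowledge, Theorem~\ref{thm:main} is the first to attain the exponent $7/2$ with rank-$r$ updates and no dense optimizer state.

Several ingredients are borrowed. The split into positive and negative Hessian eigenspaces comes from \citet{fang}. Unbiased sampling of singular components is due to \citet{atomo} and was used for low-rank training by \citet{plumage}. Repeated decay schedules appear in \citet{sgdr} and \citet{relora}, and \citet{ge19} showed that geometric decay can replace averaging for least squares. Noise injection follows \citet{ge15}, and repetition with validation follows \citet{gl}. The main new step is Lemma~\ref{lem:cool}, which controls the gradient at the end of a decay period when the Hessian is indefinite and varies along the trajectory.

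\section{PESO: What Limits the Rate}

Throughout, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{\op}$ is the operator norm. We write
\[
p=\min\{m,n\},\qquad \omega=1+p/r,\qquad \ell_\star=\inf\ell ,
\]
and let $\Delta>0$ be an upper bound on $\ell(W_0)-\ell_\star$. The gradient is $L$-Lipschitz, and stochastic gradients $\tilde G$ have variance at most $\sigma^2$.

\subsection{The Top-$r$ Restart}

Let $P_r$ denote truncation to the top $r$ singular components. A cycle of {\tt PESO-LoRA-R}, in the version analyzed by \citet{lou}, starts at merged weights $\tilde W$ and picks balanced factors with $AB=-\eta P_r(\tilde G)$. It resets the Adam states, takes $K$ Adam steps on $(A,B)$, and adds $AB$ to $\tilde W$. Over $S$ cycles, the proof of~\eqref{eq:old} uses $\eta=S^{-1/2}$ and Adam stepsizes at most $1/S$. Neither extra smoothness nor a different restart schedule improves this rate.

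\begin{prop}\label{prop:lower}
Fix $L,M,\sigma,\Delta>0$, integers $K$ and $r\le p/2$, and Adam parameters with $\beta_1^2<\beta_2<1$. For every sufficiently large $S$ there are a convex loss and an unbiased gradient oracle with the following properties. The gradient is $L$-Lipschitz, the Hessian is $M$-Lipschitz, the initial gap is at most $\Delta$, the variance is at most $\sigma^2$, and $\E P_r(\tilde G)=P_r(\nabla\ell)$ everywhere. Nevertheless, $S$ cycles of {\tt PESO-LoRA-R} with any restart stepsizes in $[0,1/L]$ and Adam stepsizes at most $1/S$ satisfy
\[
\E\min_k\|\nabla\ell(W_k)\|^2\ \ge\ \frac1{125}\sqrt{\frac{L\Delta\sigma^2}{S}} .
\]
\end{prop}

The proof is in Appendix~\ref{app:example}. The loss is a long, narrow valley. The top-$r$ restart advances along it only when the gradient across it is already small, and noise makes that condition expensive to restore.

\subsection{Connection to Existing Rates}

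An unbiased restart keeps advancing even when the gradient across the valley is large. That large gradient must still be removed before the weights are returned. Table~\ref{tab:rates} shows the storage that earlier methods use to obtain the faster rate.

\begin{table}[ht]
\centering\small
\caption{Rates for the squared gradient norm. Bounds originally stated for the unsquared norm have been squared. ``Dense state'' means optimizer arrays of size $mn$ kept in addition to the weights.}
\label{tab:rates}
\begin{tabular}{llll}
\toprule
Method & Rate & Dense state & Main additional conditions\\
\midrule
{\tt PESO-LoRA-R} & $T^{-1/2}$ & none & vanishing bias, regular factorized loss\\
\citet{he} & $T^{-1/2}$ & none & none\\
\citet{fang} & $\tO(T^{-4/7})$ & iterate average & Lipschitz Hessian, bounded noise\\
\citet{cm} & $T^{-4/7}$ & momentum & Lipschitz Hessian\\
{\tt PESO-LoRA-C} & $\tO(T^{-4/7})$ & none & Lipschitz Hessian\\
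\bottomrule
\end{tabular}
\end{table}

\section{PESO-LoRA-C: Sampled Restarts with Cooling}\label{sec:alg}

\subsection{Sampled Gradient Restart}

Let $X=\sum_i s_iu_iv_i^\top$ be an SVD. If $X$ has rank at most $r$, put $\CC(X)=X$. Otherwise choose $\theta>0$ so that the numbers $\pi_i=\min\{1,s_i/\theta\}$ sum to $r$. Draw a set $\mathcal I$ of exactly $r$ indices with $\PP(i\in\mathcal I)=\pi_i$, and put
\[
\CC(X)=\sum_{i\in\mathcal I}\max\{s_i,\theta\}\,u_iv_i^\top .
\]
Components above $\theta$ are kept exactly, and the remaining rank is spent on a sample of the tail. Appendix~\ref{app:impl} verifies that
\begin{equation}\label{eq:sampler}
\E\,\CC(X)=X,\qquad \|\CC(X)\|^2\le\omega\|X\|^2 .
\end{equation}

\subsection{Cooling the Stepsize}

Let $\nu$ and $M$ be the H\"older exponent and constant of the Hessian (Assumption~\ref{as:hess} below). Given an accuracy parameter $\eps$ and a small absolute constant $c>0$, set
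\begin{equation}\label{eq:params}
\begin{gathered}
\lambda=2\log\frac\sigma\eps,\qquad
R=\Big(\frac{c\,\eps}{\lambda M}\Big)^{1/(1+\nu)},\qquad
\tau=\frac R\eps,\qquad
\Lambda=\frac{\sigma^2}{\eps},\\
\alpha=\frac{c\,\eps^2}{\lambda\omega\sigma^2},\qquad
N=\Big\lceil\frac\lambda\alpha\Big\rceil,\qquad
J=\Big\lceil\frac{\Delta}{R\eps}\Big\rceil,\qquad
\eta_t=\alpha\tau(1-\alpha)^{\,t\bmod N}.
\end{gathered}
\end{equation}
A \emph{period} consists of $N$ restart cycles, over which the stepsize decays geometrically. Let $\clip$ be the projection onto the Frobenius ball of radius $\Lambda$.

\begin{algorithm}[ht]
\caption{One run of {\tt PESO-LoRA-C}: {\bf PESO} with {\bf LoRA} and {\bf C}ooling}
\label{alg:run}
\begin{algorithmic}[1]
\Require Pretrained weights $W_0$, rank $r$, frequency $K\ge1$, parameters~\eqref{eq:params}.
\State Set $\tilde W\gets W_0$ and draw $j$ uniformly from $\{1,\dots,J\}$.
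\For{$t=0,\dots,jN-1$}
\State Compute a stochastic gradient $\tilde G_t$ at $\tilde W$.
\State Draw uniform $a\in\{\pm1\}^m$ and $b\in\{\pm1\}^n$, and set $Z_t\gets ab^\top/\sqrt{mn}$.
\State $X_t\gets\clip(\tilde G_t)+\sigma Z_t$.
\State Write $-\CC(X_t)=U\Sigma V^\top$. Set $A\gets\sqrt{\eta_t}\,U\Sigma^{1/2}$ and $B\gets\sqrt{\eta_t}\,\Sigma^{1/2}V^\top$. \Comment{Explore}
\State Take $K$ steps on $(A,B)$ that change $AB$ by at most $\eta_t\eps$ in norm.\label{line:inner} \Comment{Exploit}
\State $\tilde W\gets\tilde W+AB$.
\EndFor
\State\Return $\tilde W$.
\end{algorithmic}
\end{algorithm}

Line~\ref{line:inner} may use any optimizer. Appendix~\ref{app:impl} gives Adam stepsizes that satisfy it for every loss. As in {\tt PESO-LoRA-R}, the full gradient is discarded after each restart, and the optimizer state has size $\mathcal O(r(m+n))$.

One run succeeds with constant probability. To obtain a mean-square guarantee, we estimate the gradient norm after the run by the sketch in Lemma~\ref{lem:test}. If the estimate is at most $\lambda\eps/c$, we stop. Otherwise we reload the pretrained checkpoint and repeat, making at most $\lceil3\lambda\rceil+1$ runs in total. We call this procedure {\tt PESO-LoRA-C} and denote its last iterate by $\widehat W$.

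\section{Convergence Analysis}

The first two assumptions are those of \citet{lou}.

\begin{assumption}\label{as:smooth}
We have $\ell_\star>-\infty$, and $\nabla\ell$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:noise}
Given the past, a stochastic gradient at $W$ satisfies $\E\tilde G=\nabla\ell(W)$ and $\E\|\tilde G-\nabla\ell(W)\|^2\le\sigma^2$, where $\sigma>0$.
\end{assumption}

\begin{assumption}\label{as:hess}
Either $\nu\in(0,1]$ and $\|\nabla^2\ell(W)-\nabla^2\ell(W')\|_{\op}\le M\|W-W'\|^\nu$ for some $M>0$ and all $W,W'$, or $\nu=0$ and $M=L$, in which case nothing further is assumed.
\end{assumption}

\begin{rem}
We do not assume that $f(A,B)=\ell(W+AB)$ has a Lipschitz gradient. That condition is meaningful only locally. Suppose it holds globally, fix $B$, and put $F(A)=f(A,B)$. Since $F(sA)=f(A,sB)$, the Lipschitz constant of $\nabla F$ is $\mathcal O(s^{-2})$ for all $s$. Hence $F$ is affine, and it is constant because it is bounded below. As $B$ was arbitrary, $\nabla\ell(W)=0$.
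\end{rem}

For a symmetric operator $H$, let $H_-\succeq0$ be its negative part. Thus $\tr H_-$ is the sum of the magnitudes of its negative eigenvalues.

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds under Assumptions~\ref{as:smooth}--\ref{as:hess}. Let $\eps$ be small enough that
\begin{equation}\label{eq:small}
\eps+LR\le c\min\Big\{\sigma,\frac{\sigma^3}{L\Delta}\Big\},\qquad R\eps\le\Delta .
\end{equation}
Then {\tt PESO-LoRA-C} uses at most $T=C\lambda^3K\omega\sigma^2\Delta/(R\eps^3)$ stochastic gradient evaluations, and
\[
\E\|\nabla\ell(\widehat W)\|^2\le C\lambda^2\eps^2=\tO\big(T^{-\frac{2+2\nu}{4+3\nu}}\big).
\]
If $\nu>0$, then also
\[
\E\tr\big(\nabla^2\ell(\widehat W)\big)_-\le C\lambda^2\omega mn\,\frac{\eps}{R}=\tO\big(T^{-\frac{\nu}{4+3\nu}}\big).
\]
In particular, for an $M$-Lipschitz Hessian,
\[
\E\|\nabla\ell(\widehat W)\|^2=\tO\bigg(\Big(\frac{K\omega\sigma^2\Delta\sqrt M}{T}\Big)^{4/7}\bigg).
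\]
\end{thm}

The proof is in Appendix~\ref{app:proof}. It also shows that a single run, without testing or reloading, has gradient norm at most $C\lambda\eps$ with probability at least $3/4$.

\begin{rem}
For small $\eps$ and sufficiently large dimension, zero-respecting stochastic first-order methods need $\Omega(\sigma^2\Delta\sqrt M\eps^{-7/2})$ gradients to reach gradient norm $\eps$ when $\nu=1$, whatever their memory \citep{arj20}. Theorem~\ref{thm:main} matches this up to logarithms and the factor $K\omega$. The factor $K$ disappears if each restart averages $K$ gradients, since this divides $\sigma^2$ by $K$ and at most doubles the cost of a cycle. If stochastic gradients have rank at most $k$, then $p$ can be replaced by $k+1$ in $\omega$.
\end{rem}

\section{Conclusions and Limitations}

On losses with a H\"older Hessian, rank-$r$ restarts with LoRA-size state converge faster than $T^{-1/2}$, while the top-$r$ restart does not. The improvement requires $\nu>0$, as the lower bound of \citet{arj23} shows some additional condition must be imposed. For $\nu=0$, the exponent $1/2$ was already known for other low-memory methods, without our logarithms.

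Our schedule depends on the problem constants, and the curvature bound contains the factor $\omega mn$. As in \citet{lou}, the inner steps enter the proof as a perturbation, so the theorem does not explain their practical benefit. We have not evaluated the method experimentally.

\appendix

\section{Synthetic Example of Top-$r$ Deficiency}\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
In this proof, let $\eps^4=L\Delta\sigma^2/(2500S)$, $D=\Delta/(2\eps)$ and $W_0=0$. Let $E_1$ and $E_2$ equal $r^{-1/2}I_r$ on the first and second diagonal blocks, respectively, and zero elsewhere. With $w_i=\langle W,E_i\rangle$, define
\[
\ell(W)=\frac L{12}(2w_1-w_2)^2+\psi(w_2).
\]
Here $\psi'=-\eps$ on $(-\infty,D]$, $\psi'=0$ on $[2D,\infty)$, and $\psi'(w)=-\frac\eps2\big(1+\cos\frac{\pi(w-D)}D\big)$ in between. The loss is convex and its initial gap is $3\Delta/4$. Its gradient and Hessian have Lipschitz constants at most $5L/6+\pi\eps^2/\Delta$ and $2\pi^2\eps^3/\Delta^2$. For large $S$ these are at most $L$ and $M$.

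Put $v=\frac L6(2w_1-w_2)$. Whenever $w_2\le D$,
\[
\nabla\ell=2vE_1-(v+\eps)E_2,\qquad \|\nabla\ell\|^2=4v^2+(v+\eps)^2\ge\tfrac45\eps^2 .
\]
With ties resolved in favor of the first block, $P_r$ selects the second block exactly when $-\eps/3<v<\eps$.

The oracle is exact outside $\mathcal Z=\{w_2\le D,\ -2\eps\le v\le-\eps/3\}$. On $\mathcal Z$ it returns $\nabla\ell/q$ with probability $q=17\eps^2/\sigma^2$ and zero otherwise. Since $\|\nabla\ell\|^2\le17\eps^2$ on $\mathcal Z$, the variance is at most $\sigma^2$. Homogeneity of $P_r$ gives $\E P_r(\tilde G)=P_r(\nabla\ell)$. Let $Y$ count the restarts in $\mathcal Z$ that receive a nonzero answer, so $\E Y\le qS$. A zero answer gives $A=B=0$, and the weights do not move in that cycle.

All stochastic gradients are block diagonal, so Adam keeps the adapter in the selected block. Hence $w_2$ changes only in cycles that select the second block. In such a cycle, $w_1$ is fixed and the restart multiplies $v+\eps\in(0,2\eps)$ by $1-\eta L/6$. By~\eqref{eq:adam} below, Adam then moves the weights by $\mathcal O(1/S)$, which is at most $\eps/L$ for large $S$. Thus $v>-2\eps$ throughout the cycle.

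Consider a maximal sequence of consecutive such cycles, up to the first time $w_2>D$. It starts with $v<\eps$, so at no time has it increased $w_2$ by more than $18\eps/L$. If it ends with $v\ge\eps$, it has decreased $w_2$. If it ends with $v\le-\eps/3$, it ends in $\mathcal Z$, and no further sequence starts until a nonzero answer arrives. Reaching $w_2>D$ therefore requires $18\eps(1+Y)/L>D$. By Markov's inequality this has probability at most
\[
\frac{36\eps^2(1+qS)}{L\Delta}=\frac{36\eps^2}{L\Delta}+\frac{612}{2500}\le\frac12
\]
for large $S$. It follows that $\E\min_k\|\nabla\ell(W_k)\|^2\ge\frac25\eps^2$, which is the claim.
\end{proof}

\section{Implementation of PESO-LoRA-C}\label{app:impl}

\subsection{Sampling the Subspace}
Partition $[0,r)$ into consecutive half-open intervals of lengths $\pi_i$. Draw $s$ uniformly from $[0,1)$ and select the intervals containing $s,s+1,\dots,s+r-1$. This classical systematic sampling scheme selects exactly $r$ indices with the required marginals. Since $\pi_i\max\{s_i,\theta\}=s_i$, the estimator is unbiased. Also $r\theta\le\sum_is_i\le\sqrt p\,\|X\|$, so $\|\CC(X)\|^2\le\|X\|^2+r\theta^2\le\omega\|X\|^2$. This proves~\eqref{eq:sampler}.

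\subsection{Adam Stepsizes}
Start Adam from zero states, with $\beta_1^2<\beta_2<1$. A gradient of age $i$ has weight at most $\beta_1^i$ in the corrected momentum, and its square has weight at least $(1-\beta_2)\beta_2^i$ in the corrected velocity. By Cauchy--Schwarz, each coordinate moves by at most $C_\beta=[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1/2}$ times the stepsize.

With stepsizes $a_1,\dots,a_K$, each factor therefore moves by at most $\delta=C_\beta\sqrt{r(m+n)}\sum_ia_i$. For balanced initial factors $(A,B)$ and final factors $(A',B')$,
\begin{equation}\label{eq:adam}
\|A'B'-AB\|\le2\delta\|A\|_{\op}+\delta^2 .
\end{equation}
Line~\ref{line:inner} of Algorithm~\ref{alg:run} thus holds whenever $\delta\le\eta_t\eps/(4\|A\|_{\op}+2\sqrt{\eta_t\eps})$.

\subsection{Testing the Gradient}

\begin{lem}\label{lem:test}
Let $\eps\le\sigma/2$. At any $W$, one can use $\mathcal O(\lambda\sigma^2/\eps^2)$ stochastic gradients and sketches of size $\mathcal O(m+n)$ to compute a number $\widehat G$ such that, with probability at least $1-e^{-2\lambda}$,
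\[
\tfrac12\|\nabla\ell(W)\|-3\eps\le\widehat G\le2\|\nabla\ell(W)\|+3\eps .
\]
\end{lem}

\begin{proof}
Let $G=\nabla\ell(W)$, and let $\Omega\in\mathbb R^{n\times32}$ have independent $\mathcal N(0,1/32)$ entries. Then $\|G\Omega\|^2$ has mean $\|G\|^2$ and variance at most $\|G\|^4/16$. By Chebyshev's inequality, $\|G\Omega\|\in[\frac12\|G\|,2\|G\|]$ except with probability at most $1/9$.

Average $\tilde G\Omega$ over $\lceil\sigma^2/\eps^2\rceil$ samples. The result has mean-square distance at most $\eps^2$ from $G\Omega$, so it is within $3\eps$ except with probability at most $1/9$. Its norm therefore satisfies the claim with probability at least $7/9$. Take the median over an odd number, at least $13\lambda$, of repetitions, and apply the Azuma--Hoeffding inequality.
\end{proof}

\section{Non-asymptotic Rate: Proof of Theorem~\ref{thm:main}}\label{app:proof}

We first reduce the algorithm to a perturbed gradient iteration. We then bound the descent over a period (Lemma~\ref{lem:descent}) and the gradient at its end (Lemma~\ref{lem:cool}), and finally combine the two bounds.

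The notation $\lesssim$ and the letter $C$ refer to absolute constants that do \emph{not} depend on $c$. We take $c$ sufficiently small relative to them, and absorb it into the constant of the theorem only at the end. Summing geometric series and using~\eqref{eq:params}, \eqref{eq:small} and $(1-\alpha)^N\le e^{-\lambda}=\eps^2/\sigma^2$ gives
\begin{gather}
\frac\tau2\le\sum_{t<N}\eta_t\le\tau,\qquad
\frac{cR^2}{4\lambda}\le\omega\sigma^2\sum_{t<N}\eta_t^2\le\frac{cR^2}\lambda,\label{eq:sums}\\
\eta_0\omega\le\min\{c/L,\tau\},\qquad \eta_0\omega\Lambda=cR/\lambda,\qquad \alpha N\le2\lambda,\label{eq:steps}\\
L\tau(1-\alpha)^N\le1,\qquad\log(1+L\tau)\le\lambda .\label{eq:cold}
\end{gather}
We also have $\lambda\ge1$, $\alpha\le1/2$, $LR\le\sigma$ and $\tau\eps^2=R\eps$.

Put $H_W=\nabla^2\ell(W)$ if $\nu>0$, and $H_W=0$ if $\nu=0$. Since $Ms^\nu\le MR^\nu(1+s/R)$, the map $x\mapsto\nabla\ell(x)-H_Wx$ is Lipschitz on the ball of radius $s$ about $W$ with constant
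\[
\mu(s)=\min\Big\{2L,\ \frac{c\,\eps\,(R+s)}{\lambda R^2}\Big\}.
\]
Thus, if $x$ and $x+v$ lie in that ball,
\begin{equation}\label{eq:taylor}
\begin{aligned}
\|\nabla\ell(x+v)-\nabla\ell(x)-H_Wv\|&\le\mu(s)\|v\|,\\
\big|\ell(x+v)-\ell(x)-\langle\nabla\ell(x),v\rangle-\tfrac12\langle v,H_Wv\rangle\big|&\le\tfrac12\mu(s)\|v\|^2 .
\end{aligned}
\end{equation}

\subsection{Reduction to a Perturbed Gradient Iteration}

Let $x_t$ be the merged weights before cycle $t$, with the run continued beyond its random endpoint. Write $\E_t$ for expectation given the history before that cycle. Then
\[
x_{t+1}=x_t-\eta_tD_t,\qquad D_t=\CC(X_t)+\iota_t,\qquad\|\iota_t\|\le\eps,
\]
where $\iota_t$ accounts for the inner steps. Put $\gamma_t=\min\{\|\nabla\ell(x_t)\|,\Lambda\}$. Since $\E_t\|X_t\|^2\le\gamma_t^2+2\sigma^2$, equation~\eqref{eq:sampler} gives
\begin{equation}\label{eq:second}
\E_t\|D_t\|^2\le5\omega(\sigma^2+\gamma_t^2).
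\end{equation}
If $\|\nabla\ell(x_t)\|\le\Lambda/2$, clipping changes $\tilde G_t$ by at most
\[
\big(\|\tilde G_t-\nabla\ell(x_t)\|-\Lambda/2\big)_+\le\frac{\|\tilde G_t-\nabla\ell(x_t)\|^2}{2\Lambda}.
\]
In that case
\begin{equation}\label{eq:bias}
\|\E_tD_t-\nabla\ell(x_t)\|\le2\eps .
\end{equation}

\begin{lem}[Large gradients are rare]\label{lem:rare}
We have $\E\|\nabla\ell(x_t)\|^2\lesssim\sigma^3/\eps$ for $t\le JN$, and
\[
\PP\Big(\max_{t\le JN}\|\nabla\ell(x_t)\|>\Lambda/2\Big)\lesssim c\,\eps/\sigma .
\]
\end{lem}

\begin{proof}
We claim that $\langle\nabla\ell(x_t),\E_tD_t\rangle\ge\gamma_t^2/2-2\eps^2$. If $\|\nabla\ell(x_t)\|\le\Lambda/2$, this follows from~\eqref{eq:bias}. Otherwise it follows because clipping is nonexpansive, so that $\|\E_tD_t-\clip(\nabla\ell(x_t))\|\le\sigma+\eps\le\gamma_t/2$.

Smoothness, \eqref{eq:second} and~\eqref{eq:steps} now give
\[
\E_t\ell(x_{t+1})\le\ell(x_t)+2\eta_t\eps^2+3L\eta_t^2\omega\sigma^2 .
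\]
Adding the remaining error terms up to time $JN$ to $\ell(x_t)-\ell_\star$ yields a nonnegative supermartingale. By~\eqref{eq:sums}, $JR\eps\le2\Delta$ and~\eqref{eq:small}, its initial value is $\lesssim\Delta(\eps+LR)/\eps\le c\sigma^3/(L\eps)$. Both claims follow from $\|\nabla\ell\|^2\le2L(\ell-\ell_\star)$, the second by the maximal inequality for nonnegative supermartingales.
\end{proof}

Define an \emph{auxiliary process} that skips clipping whenever $\|\nabla\ell(x_t)\|>\Lambda/2$ and is otherwise identical. By Lemma~\ref{lem:rare}, the two processes can be coupled to agree through time $JN$ except with probability $\lesssim c\eps/\sigma$. Until the end of Proposition~\ref{prop:run}, $x_t$ denotes the auxiliary process. It satisfies
\begin{equation}\label{eq:iteration}
x_{t+1}=x_t-\eta_t\big(\nabla\ell(x_t)+b_t+\xi_t\big),
\end{equation}
where $b_t=\E_tD_t-\nabla\ell(x_t)$ and $\xi_t=D_t-\E_tD_t$. The preceding calculations give
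\begin{equation}\label{eq:noise}
\begin{gathered}
\|b_t\|\le2\eps,\qquad\E_t\|\xi_t\|^2\le5\omega\big(\sigma^2+\|\nabla\ell(x_t)\|^2\big),\\
\|\xi_t\|\le4\sqrt\omega\,\Lambda\quad\text{whenever }\|\nabla\ell(x_t)\|\le2\sigma .
\end{gathered}
\end{equation}
In particular, all iterates have finite second moments.

The matrix $Z_t$ is independent of $\tilde G_t$ and has covariance $I/(mn)$, and $\CC$ is unbiased. So the conditional covariance of $\CC(X_t)$ is at least $\sigma^2I/(mn)$. Using $\|v+v'\|^2\ge\frac12\|v\|^2-\|v'\|^2$ to account for $\iota_t$, every positive semidefinite operator $F$ determined before cycle $t$ satisfies
\begin{equation}\label{eq:cov}
\E_t\langle\xi_t,F\xi_t\rangle\ge\frac{\sigma^2}{2mn}\tr F-\eps^2\|F\|_{\op}.
\end{equation}

\subsection{Descent over One Period}

Fix a period and shift the time index so that it starts at $x_0$. Let $H=H_{x_0}$, let $P$ project onto its nonnegative eigenspace, and let $Q=I-P$. These operators are determined at time $0$. Put $I_t=\ind\{\|\nabla\ell(x_t)\|\le2\sigma\}$, and separate the noise in the convex directions by defining
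\[
z_0=0,\qquad z_{t+1}=(I-\eta_tH)z_t-\eta_tI_tP\xi_t,\qquad y_t=x_t-z_t .
\]
These sequences are used only in the analysis. We have $Pz_t=z_t$ and
\[
y_{t+1}=y_t-\eta_t(\phi_t+\chi_t),\qquad
\phi_t=\nabla\ell(x_t)-Hz_t+b_t,\qquad
\chi_t=I_tQ\xi_t+(1-I_t)\xi_t .
\]
Here $\phi_t$ is determined before cycle $t$ and $\E_t\chi_t=0$. Define the deterministic number
\[
u=1+\frac1{R\eps}\sum_{t<N}\eta_t\,\E\big(\|\nabla\ell(y_t)\|^2+\|\phi_t\|^2\big),
\]
and put $\zeta_t=\|z_t\|\,\ind\{\|z_t\|>R\}$.

\begin{lem}[Moments within a period]\label{lem:moments}
For $0\le t\le N$,
\[
\E\zeta_t^2\lesssim\frac{R^2\eps^2}{\sigma^2},\qquad
\E\|y_t-x_0\|^2+\E\|x_t-x_0\|^2\lesssim R^2u,\qquad
\E\|\nabla\ell(x_t)\|^2\lesssim\sigma^2u .
\]
Moreover,
\begin{equation}\label{eq:large}
\sum_{t<N}\eta_t^2\,\E\big[(1-I_t)\|\xi_t\|^2\big]\lesssim\eta_0\omega R\eps\,u .
\end{equation}
\end{lem}

\begin{proof}
We use the following consequence of \citet[Theorem~3.4]{pinelis}. Suppose Hilbert-space martingale differences have norms at most $B_0$, and their conditional second moments sum to at most $V_0$ almost surely. Then their sum has norm at least $s$ with probability at most $2\exp(-s^2/(2V_0+2B_0s/3))$.

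Each $I-\eta_tH$ is a contraction on the range of $P$. For fixed $t$, unrolling the recursion writes $z_t$ as such a sum, with $V_0=25cR^2/\lambda$ and $B_0=4cR/\lambda$ by~\eqref{eq:sums}, \eqref{eq:steps} and~\eqref{eq:noise}. For small $c$ this gives $\PP(\|z_t\|\ge s)\le2e^{-\lambda s/R}$ for all $s\ge R$. Integration yields $\E\zeta_t^2\le10R^2e^{-\lambda}$, which is the first claim. In particular, $L^2\E\zeta_t^2\lesssim\eps^2$ and $\E\|z_t\|^2\lesssim R^2$.

Next, $\|\nabla\ell(x_t)\|\le\|\nabla\ell(y_t)\|+LR+L\zeta_t$. If $I_t=0$, then $LR\le\sigma<\frac12\|\nabla\ell(x_t)\|$. Hence
\[
(1-I_t)\,\E_t\|\xi_t\|^2\lesssim\omega\big(\|\nabla\ell(y_t)\|^2+L^2\zeta_t^2\big),
\]
and summing gives~\eqref{eq:large}.

Cauchy--Schwarz and orthogonality of martingale differences give
\[
\E\|y_t-x_0\|^2\le2\tau\sum_{s<N}\eta_s\E\|\phi_s\|^2+2\sum_{s<N}\eta_s^2\E\|\chi_s\|^2\lesssim R^2u .
\]
The last step uses~\eqref{eq:sums} when $I_s=1$, and~\eqref{eq:large} with $\eta_0\omega\le\tau$ when $I_s=0$. The bound for $x_t=y_t+z_t$ follows.

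Finally, square the inequality $\|\nabla\ell(x_t)\|\le\|\nabla\ell(y_s)\|+L\|x_t-y_s\|$ and average over $s<N$ with weights proportional to $\eta_s$. This gives $\E\|\nabla\ell(x_t)\|^2\lesssim(\eps^2+L^2R^2)u\lesssim\sigma^2u$.
\end{proof}

\begin{lem}[Descent over a period]\label{lem:descent}
Let $\kappa=cR^2/(16\lambda\omega mn)$. Then
\begin{align}
\E\ell(y_N)-\E\ell(x_0)&\le-\tfrac15R\eps\,u-\kappa\,\E\tr H_-+CR\eps,\label{eq:descent}\\
\E\ell(x_N)-\E\ell(y_N)&\le R\,\E\|\nabla\ell(x_N)\|+CR\eps\sqrt u .\label{eq:return}
\end{align}
\end{lem}

\begin{proof}
\emph{The drift.} Put $e_t=\phi_t-\nabla\ell(y_t)$. Applying~\eqref{eq:taylor} separately when $\|z_t\|\le R$ and when $\|z_t\|>R$ gives
\[
\|e_t\|\le\frac{c\,\eps}\lambda\Big(2+\frac{\|y_t-x_0\|}R\Big)+2L\zeta_t+2\eps .
\]
By Lemma~\ref{lem:moments}, $\E\|e_t\|^2\lesssim\eps^2(1+cu)$. Let $y_t'=y_t-\eta_t\phi_t$. Smoothness, the polarization identity and $\eta_tL\le1/2$ give
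\[
\ell(y_t')\le\ell(y_t)-\frac{\eta_t}4\big(\|\nabla\ell(y_t)\|^2+\|\phi_t\|^2\big)+\frac{\eta_t}2\|e_t\|^2 .
\]
Therefore
\begin{equation}\label{eq:drift}
\sum_{t<N}\E[\ell(y_t')-\ell(y_t)]\le-\tfrac14R\eps\,u+CR\eps(1+cu).
\end{equation}

\emph{The noise.} We have $y_{t+1}=y_t'-\eta_t\chi_t$. In the expansion of $\ell$ about $y_t'$, the linear term has conditional mean zero. If $I_t=1$, then $\eta_t\|\xi_t\|\le R$ and $\langle\chi_t,H\chi_t\rangle=-\langle\xi_t,H_-\xi_t\rangle$, and we apply~\eqref{eq:taylor}. If $I_t=0$, we use smoothness and $H_-\preceq LI$. Together these give
\begin{align*}
\E_t\ell(y_{t+1})-\ell(y_t')\le{}&-\frac{\eta_t^2}2\E_t\langle\xi_t,H_-\xi_t\rangle
+\frac{\eta_t^2}2\,\mu\big(R+\|y_t'-x_0\|\big)\,I_t\E_t\|\xi_t\|^2\\
&+L\eta_t^2(1-I_t)\E_t\|\xi_t\|^2 .
\end{align*}
Take expectations and sum over $t<N$. By~\eqref{eq:cov} and~\eqref{eq:sums}, the first terms sum to at most $-\kappa\E\tr H_-+R\eps$. Since $y_t'=\E_ty_{t+1}$, Lemma~\ref{lem:moments} gives $\E\|y_t'-x_0\|\lesssim R\sqrt u$. The second terms thus sum to
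\[
\lesssim\frac{cR^2}\lambda\cdot\frac{c\,\eps\sqrt u}{\lambda R}\le cR\eps\,u .
\]
The third terms sum to $\lesssim cR\eps\,u$ by~\eqref{eq:large} and $\eta_0\omega L\le c$. Adding~\eqref{eq:drift} and taking $c$ small proves~\eqref{eq:descent}.

\emph{Returning to the actual iterate.} Expand $\ell(y_N)=\ell(x_N-z_N)$ about $x_N$ by~\eqref{eq:taylor}. Since $\langle z_N,Hz_N\rangle\ge0$,
\[
\ell(x_N)-\ell(y_N)\le(R+\zeta_N)\|\nabla\ell(x_N)\|+\frac{c\,\eps}{2\lambda}\big(2R+\|y_N-x_0\|\big)+L\zeta_N^2 .
\]
Lemma~\ref{lem:moments} and Cauchy--Schwarz give $\E[\zeta_N\|\nabla\ell(x_N)\|]\lesssim R\eps\sqrt u$. The last two terms also have expectation $\lesssim R\eps\sqrt u$. This proves~\eqref{eq:return}.
\end{proof}

\subsection{The Gradient after Cooling}

In directions of positive curvature, we bound the gradient at the end of a period from the steps just taken. That recursion is unstable in directions of negative curvature, so there we solve it backward from the following period.

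\begin{lem}[Cooling]\label{lem:cool}
Consider two consecutive periods, indexed by $0\le t\le2N$, and let $\bar u$ be the sum of their values of $u$. Then
\[
\E\|\nabla\ell(x_N)\|\lesssim\eps\big(\sqrt{\bar u}+c\,\bar u+\lambda\big).
\]
\end{lem}

\begin{proof}
Use $H=H_{x_0}$ for both periods, and define
\[
g_t=\nabla\ell(x_0)+H(x_t-x_0),\qquad w_t=\nabla\ell(x_t)-g_t+b_t .
\]
Lemma~\ref{lem:moments}, applied to each period, gives $\E\|x_t-x_0\|^2\lesssim R^2\bar u$. Together with~\eqref{eq:taylor} and~\eqref{eq:noise}, it also gives
\begin{equation}\label{eq:remainder}
\E\|\nabla\ell(x_t)-g_t\|+\E\|w_t\|\lesssim\eps\Big(1+\frac{c\,\bar u}\lambda\Big),\qquad
\E\|\xi_t\|^2\lesssim\omega\sigma^2\bar u .
\end{equation}
By~\eqref{eq:iteration},
\begin{equation}\label{eq:linear}
x_{t+1}-x_t=-\eta_t(g_t+w_t+\xi_t),\qquad
g_{t+1}=(I-\eta_tH)g_t-\eta_tH(w_t+\xi_t).
\end{equation}
In the scalar identities below, each vector stands for its coordinate along an eigenvector of $H$ with eigenvalue $h$.

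\emph{Nonnegative eigenvalues.} Let $0\le h\le L$, and put
\[
\Pi_t=\prod_{s=t}^{N-1}(1-\eta_sh),\qquad S_+=\sum_{t<N}\eta_t\Pi_{t+1}.
\]
Telescoping gives $1-\Pi_0=hS_+$. Unroll the recursion for $g_t$, substitute $g_0=g_N-h(x_N-x_0)$, and divide by $hS_+$ to get
\begin{equation}\label{eq:positive}
g_N=-\frac{\Pi_0}{S_+}(x_N-x_0)-\sum_{t<N}\frac{\eta_t\Pi_{t+1}}{S_+}(w_t+\xi_t).
\end{equation}
For $h=0$, the same identity follows by summing the first equation in~\eqref{eq:linear}.

Since $\Pi_{t+1}\ge\Pi_0$, we have $\Pi_0/S_+\le2/\tau$, and hence $1/S_+=h+\Pi_0/S_+\le h+2/\tau$. By~\eqref{eq:cold},
\[
h\Pi_{t+1}\le h\exp\big(1-h\tau(1-\alpha)^{t+1}\big)\le\frac1{\tau(1-\alpha)^{t+1}} .
\]
Consequently $0\le\eta_t\Pi_{t+1}/S_+\le4\alpha$, uniformly in $h$.

As operators, the coefficients in~\eqref{eq:positive} are determined at time $0$, so the noise terms are orthogonal in $L^2$. Using~\eqref{eq:remainder} and $\alpha N\le2\lambda$,
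\begin{equation}\label{eq:Pbound}
\E\|Pg_N\|\lesssim\frac{R\sqrt{\bar u}}\tau+\alpha N\eps\Big(1+\frac{c\,\bar u}\lambda\Big)+\alpha\sqrt{N\omega\sigma^2\bar u}
\lesssim\eps\big(\sqrt{\bar u}+c\,\bar u+\lambda\big).
\end{equation}

\emph{Negative eigenvalues.} Let $-L\le h<0$. For $N\le t<2N$, put
\[
\Gamma_t=\prod_{s=N}^t(1+\eta_s|h|)^{-1},\qquad\Gamma=\Gamma_{2N-1},\qquad S_-=\sum_{t=N}^{2N-1}\eta_t\Gamma_t .
\]
Then $1-\Gamma=|h|S_-$. Multiplying the recursion for $g_{t+1}$ by $\Gamma_t$ and summing gives $\Gamma g_{2N}=g_N-h\sum_t\eta_t\Gamma_t(w_t+\xi_t)$. Substituting $g_{2N}=g_N+h(x_{2N}-x_N)$, we obtain
\begin{equation}\label{eq:negative}
g_N=-\frac\Gamma{S_-}(x_{2N}-x_N)-\sum_{t=N}^{2N-1}\frac{\eta_t\Gamma_t}{S_-}(w_t+\xi_t).
\end{equation}
As before, $\Gamma/S_-\le2/\tau$ and $1/S_-\le|h|+2/\tau$. With $\tau_t=\sum_{s=N}^t\eta_s$, we have $|h|\Gamma_t\le L/(1+L\tau_t)$. Comparison with an integral and~\eqref{eq:cold} give
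\[
\sum_{t=N}^{2N-1}\ \sup_{-L\le h<0}\frac{\eta_t\Gamma_t}{S_-}\le\log(1+L\tau)+2\le\lambda+2 .
\]
Both $g_N$ and the coefficients in~\eqref{eq:negative} are determined at time $N$. Applying $\E_N$ to that identity therefore removes all the terms $\xi_t$. Taking norms and expectations yields
\[
\E\|Qg_N\|\lesssim\frac{R\sqrt{\bar u}}\tau+\lambda\eps\Big(1+\frac{c\,\bar u}\lambda\Big).
\]
Combining this with~\eqref{eq:Pbound} and~\eqref{eq:remainder} proves the lemma.
\end{proof}

\subsection{Combining the Periods}

\begin{prop}[Rate in restart periods]\label{prop:run}
The auxiliary process satisfies
\[
\frac1J\sum_{j=1}^J\E\|\nabla\ell(x_{jN})\|\lesssim\lambda\eps,\qquad
\frac1J\sum_{j=1}^J\E\tr(H_{x_{jN}})_-\lesssim\frac{\lambda^2\omega mn\,\eps}{cR}.
\]
\end{prop}

\begin{proof}
Consider the periods $j=0,\dots,J$, and let $u_j$ be their values of $u$. The last period is used only in the analysis. Sum~\eqref{eq:descent} over all of them, and~\eqref{eq:return} over all but the last. The losses telescope, and the loss at the final point $y_N$ is at least $\ell_\star$. Applying Lemma~\ref{lem:cool} with $\bar u_j=u_j+u_{j+1}$ gives
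\[
\frac15\sum_{j=0}^Ju_j+\frac\kappa{R\eps}\sum_{j=0}^J\E\tr(H_{x_{jN}})_-
\le\frac\Delta{R\eps}+C\lambda J+C\sum_{j=0}^{J-1}\big(\sqrt{\bar u_j}+c\,\bar u_j\big).
\]
We have $C\sqrt{\bar u_j}\le\bar u_j/40+10C^2$ and $\sum_j\bar u_j\le2\sum_ju_j$. For small $c$, the last sum is thus at most $\frac1{10}\sum_ju_j+10C^2J$. Since each $u_j$ is finite and $\Delta/(R\eps)\le J$, we conclude that
\[
\sum_{j=0}^Ju_j+\frac\kappa{R\eps}\sum_{j=0}^J\E\tr(H_{x_{jN}})_-\lesssim\lambda J .
\]
This gives the curvature bound. The gradient bound follows from Lemma~\ref{lem:cool}, because $\sqrt{\bar u_j}+c\bar u_j\le2\bar u_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W$ be the output of one actual run of Algorithm~\ref{alg:run}. Proposition~\ref{prop:run}, Markov's inequality and the coupling give
\[
\PP\big(\|\nabla\ell(W)\|\le C\lambda\eps\big)\ge3/4 .
\]
For small $c$, an accurate test accepts every such point. Each run is therefore accepted with conditional probability at least $\frac34(1-e^{-2\lambda})\ge\frac12$. The expected number of runs is at most $2$, and the last permitted run is reached with probability at most $2^{-3\lambda}\le e^{-2\lambda}$.

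A point accepted by an accurate test has gradient norm $\lesssim\lambda\eps/c$. Any other output comes from an inaccurate test or from the last permitted run. Conditional on the earlier runs, Lemma~\ref{lem:rare} gives $\E\|\nabla\ell(W)\|^2\lesssim\sigma^3/\eps$. Conditional also on $W$, the test is inaccurate with probability at most $e^{-2\lambda}=(\eps/\sigma)^4$. Hence
\[
\E\|\nabla\ell(\widehat W)\|^2\lesssim\frac{\lambda^2\eps^2}{c^2}+\frac{\eps^4}{\sigma^4}\cdot\frac{\sigma^3}\eps\lesssim\frac{\lambda^2\eps^2}{c^2}.
\]

For the curvature, $\tr(H_W)_-\le mnL$ always holds. Failure of the coupling thus adds $\lesssim mnL\eps/\sigma\le mn\eps/R$ to the bound in Proposition~\ref{prop:run}. The quantity $\tr(H_{\widehat W})_-$ is at most the sum of $\tr(H_W)_-$ over the runs performed, so passing to $\widehat W$ costs at most a factor of $2$.

A run has at most $JN$ cycles, each using $K+1$ gradient evaluations, and its test uses $\lesssim N$ more. The total over all runs is
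\[
\lesssim\lambda KJN\lesssim\frac{\lambda^3K\omega\sigma^2\Delta}{c\,R\eps^3}.
\]
Now fix $c$ and absorb it into the constant of the theorem. Substituting $R$ from~\eqref{eq:params} gives
\[
T=\Theta\Big(K\omega\sigma^2\Delta\,M^{1/(1+\nu)}\,(\lambda/\eps)^{(4+3\nu)/(1+\nu)}\Big),
\]
and solving for $\eps$ gives the stated rates.
\end{proof}

\end{document}
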